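\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\smax}{smax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{A Short Proof of Negative Regret for UCB in Pay-Per-Click Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated pay-per-click auctions in which the seller ranks ads using upper confidence bounds (UCB) on their unknown click-through rates. Feng, Liaw and Zhou proved that this mechanism has revenue regret $\widetilde O(\sqrt T)$ for arbitrary values. They also proved that its regret is at most $-0.05\,\zeta T+O(\log(nT))$ when the values of the $n$ ads are fixed and the best ad leads by a gap $\zeta>0$. We give a short, self-contained proof of both bounds for the same mechanism. The second bound comes from the calculation used for the first, together with the observation that an ad's score multiplied by its number of impressions never decreases. No bound on how often a suboptimal ad is shown is needed. The argument also gives the exact leading term: for fixed values, the regret is $-(1-o(1))\,\zeta T$.
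\end{abstract}

\section{Introduction}

In a pay-per-click auction, the seller scores each ad by multiplying its bid by its \emph{click-through rate (CTR)}. The top ad is displayed, and a click costs it the smallest bid with which it would have stayed on top \citep{AGM06}. Call the product of an ad's value and its CTR its \emph{eCPM}. With truthful bids and known CTRs, the seller's expected revenue is the second largest eCPM.

A seller who does not know the CTRs has to learn them while selling. \citet{FLZ23} analyzed the mechanism that replaces each CTR by an upper confidence bound. They discovered that, when values are fixed, this seller earns \emph{more} than the informed one, by an amount linear in the number of rounds $T$. The purpose of this paper is to give a simpler proof of their result.

\subsection{Our Results}

We prove both parts of the main theorem of \citet{FLZ23}, with their mechanism and their hypotheses.\footnote{We use the numbering of arXiv:2403.00845. The main theorem is Theorem~1 there, and its two parts are stated formally as Theorems~9 and~10. We do not revisit that paper's separate results, namely the $\Omega(\sqrt T)$ lower bound and the mechanism for non-myopic advertisers.} Theorems~\ref{thm:adv} and~\ref{thm:fixed} and Proposition~\ref{prop:lb} make the following summary precise.

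\begin{theorem}[Informal]
With myopic advertisers, the UCB mechanism (Algorithm~\ref{alg:ucb}) has
\begin{enumerate}
\item regret $\widetilde O(\sqrt T)$ for adversarial values, and
\item regret $-(1-o(1))\,\zeta T$ for fixed values whose two largest eCPMs differ by $\zeta>0$.
\end{enumerate}
\end{theorem}

The simplification concerns the second part, which is the main technical result of \citet{FLZ23}. Their coefficient $0.05$ improves to the optimal value $1$ as a by-product.

\subsection{Techniques}

The original proof for fixed values treats separately the rounds won by the best ad and the rounds won by the others (Lemmas~11 and~12 there). It rests on a logarithmic bound on the number of impressions of every suboptimal ad. That bound is used to control the loss when such an ad wins, to show that the second-best CTR remains overestimated, and to show that the best ad soon passes a burn-in threshold after which its estimate is accurate.

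We use neither the case split, nor the bound on impressions, nor the burn-in. Our proof has two steps.

First, the seller collects any \emph{floor} under the two highest scores, up to a total loss of $O(\sqrt{T\log T})$, regardless of who wins. Taking the second largest eCPM as the floor gives the worst-case bound.

Second, fixed values admit a higher floor. Let $\mu_1>\mu_2$ be the eCPMs of the two best ads, ads~1 and~2. Suppose that ad~2 has had $k$ impressions and now has score $S$. When it last won, it had $k-1$ impressions and it beat the optimistic score of ad~1. The product of impressions and score never decreases, so
\[
kS\ \ge\ (k-1)\,\mu_1 .
\]
Thus $S$ is at most $\mu_1/k$ below $\mu_1$, while the exploration bonus keeps it above $\mu_2$ by a much larger multiple of $1/k$. Comparing the two distances eliminates $k$, which therefore never has to be estimated. The result is a floor of $\mu_1-o(1)$ that holds from the first round on.

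\subsection{Related Work}

The closest work is \citet{FLZ23}, which contains the only earlier proof of the fixed-value bound that we know of. Besides the mechanism and the statements, we take two ingredients from it. Lemma~\ref{lem:floor} is essentially the calculation behind their Theorem~9, carried out for a general floor. The observation that the UCB estimate exceeds the CTR by a constant fraction of the bonus, and that this raises prices, is also theirs (Claim~29 there). Our contribution is Lemma~\ref{lem:score} and the resulting reduction of the fixed-value bound to the worst-case calculation. \citet{ZL24} study a contextual version of the problem. For the non-contextual case with bids in $[0,1]$, they obtain regret $O(n\sqrt{T\log T})$ with a different algorithm, and a lower bound of $\Omega(\sqrt{nT})$.

In the bandit literature, the use of confidence bounds goes back to \citet{LR85} and \citet{ACF02}. Comparing indices at the last pull of an arm is a familiar device. For example, \citet{KZ24} use it to find the asymptotic number of pulls of each arm under UCB, extending \citet{KZ21}. We apply the same comparison to bound the index itself, because the index sets the price.

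Other work examines how learning affects auction revenue. \citet{DK09} show that the worst-case regret is of order $T^{2/3}$, up to logarithmic factors, if truthfulness is required across all rounds. \citet{RRG25} find empirically that extra exploration raises revenue by lifting an entrant's score to just below the incumbent's. Lemma~\ref{lem:score} establishes a similar effect for UCB.

\section{Model and Preliminaries}

One slot is sold to $n\ge2$ ads in each of $T\ge2$ rounds, and the seller knows $T$. Ad $i$ has an unknown CTR $\rho_i\in(0,1)$. In round $t$ it has a value $v_{i,t}>0$ per click and submits a bid. If it is displayed, it is clicked with probability $\rho_i$, conditionally on everything that has happened so far. Its utility for the round is its value minus its price if it is clicked, and zero otherwise. We write $\smax$ for the second largest entry of a list, counted with multiplicity. Logarithms are natural.

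A \emph{myopic} advertiser cares only about the current round, so the relevant incentive notion is the following.

\begin{definition}[Stage-IC and IR]
A mechanism is \emph{stage-IC} if, in every round and for all bids of the others, bidding $v_{i,t}$ maximizes ad $i$'s expected utility for that round. It is \emph{individually rational (IR)} if this bid always yields nonnegative expected utility.
\end{definition}

\paragraph{Valuation Generation.}
\emph{Adversarial} values are arbitrary and may depend on earlier rounds. \emph{Fixed} values satisfy $v_{i,t}=v_i$ for all $t$. As in \citet{FLZ23}, asymptotic notation for fixed values treats the instance $(n,\rho,v)$ as constant.

\begin{definition}[Regret]
Let $\Rev_T$ be the expected total payment in rounds $1,\dots,T$ under truthful bidding. The regret is
\[
R_T=\E\Big[\sum_{t=1}^T\smax_{i\in[n]}\rho_iv_{i,t}\Big]-\Rev_T .
\]
\end{definition}

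\section{The UCB Mechanism for Myopic Advertisers}\label{sec:ucb}

Algorithm~\ref{alg:ucb} is the mechanism of \citet{FLZ23}. Let $N_{i,t}$ be the number of impressions of ad $i$ before round $t$, including one initial impression, and let $C_{i,t}$ be the number of clicks among them. The estimate of $\rho_i$ is
\begin{equation}\label{eq:ucb}
\tilde\rho_{i,t}=\frac{C_{i,t}}{N_{i,t}}+\sqrt{\frac{3\log T}{2N_{i,t}}}.
\end{equation}
Like them, we do not count the $n$ initial impressions as rounds. Counting them would add the benchmark revenue of $n$ rounds to the regret.

\begin{algorithm}[ht]
\caption{The UCB pay-per-click auction \citep{FLZ23}}\label{alg:ucb}
\begin{algorithmic}[1]
\State Give every ad one free impression and record whether it is clicked.
\For{$t=1,\dots,T$}
\State Collect the bids $b_{i,t}$ and form the scores $S_{i,t}=\tilde\rho_{i,t}\,b_{i,t}$.
\State Sort the ads by score, breaking ties arbitrarily. Call the top two $A_t$ and $B_t$.
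\State Display $A_t$. If it is clicked, it pays $S_{B_t,t}/\tilde\rho_{A_t,t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:ic}
Algorithm~\ref{alg:ucb} is stage-IC and IR.
\end{proposition}

The standard proof is recalled in Appendix~\ref{app:ic}. From now on, bids equal values. The winner and the price are determined before the click, so
\begin{equation}\label{eq:rev}
\Rev_T=\E\Big[\sum_{t=1}^T r_t\Big],
\qquad\text{where}\quad
r_t=\frac{\rho_{A_t}}{\tilde\rho_{A_t,t}}\,S_{B_t,t}\ \ge\ 0 .
\end{equation}

The analysis uses a single event $\cE$, namely that
\begin{equation}\label{eq:good}
\frac15\sqrt{\frac{\log T}{N_{i,t}}}\ \le\ \tilde\rho_{i,t}-\rho_i\ \le\ \sqrt{\frac{5\log T}{N_{i,t}}}
\qquad\text{for all } i\in[n],\ t\in[T].
\end{equation}
In particular, on $\cE$ every score satisfies $S_{i,t}\ge\rho_iv_{i,t}$.

\begin{lemma}\label{lem:good}
$\Pr[\cE^c]\le 2n/T$.
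\end{lemma}

\begin{proof}
For each ad $i$, draw in advance independent Bernoulli$(\rho_i)$ outcomes for its successive impressions. By Hoeffding's inequality (Fact~\ref{fact:hoeffding}), the average of the first $k$ outcomes is within $\sqrt{(\log T)/k}$ of $\rho_i$, except with probability at most $2/T^2$. Take a union bound over $i\in[n]$ and $k\in[T]$. When all these estimates hold, so does \eqref{eq:good}, because $N_{i,t}\in[T]$, $\sqrt{3/2}-1\ge 1/5$ and $\sqrt{3/2}+1\le\sqrt5$.
\end{proof}

Both regret bounds will have the same error term,
\[
W_T=\sqrt{20HT\log T}+2n,\qquad\text{where}\quad H=\sum_{i=1}^n\rho_i^{-2}.
\]

\subsection{Adversarial Valuation}

The following statement implies Theorem~9 of \citet{FLZ23}, whose bound is the last expression below plus $M/T$.

\begin{theorem}\label{thm:adv}
If $\smax_i\rho_iv_{i,t}\le M$ in every round, then Algorithm~\ref{alg:ucb} satisfies
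\[
R_T\ \le\ MW_T\ \le\ M\sum_{i=1}^n\frac{\sqrt{24T\log(2nT)}}{\rho_i}.
\]
\end{theorem}

We deduce it from a lemma that will also serve for fixed values.

\begin{lemma}[The seller collects any floor]\label{lem:floor}
Let $m_1,\dots,m_T\in[0,M]$ be random variables. Suppose that on $\cE$, in each round $t$, at least two ads have score at least $m_t$. Then $\E[\sum_t m_t]-\Rev_T\le MW_T$.
\end{lemma}

\begin{proof}
Assume $\cE$, so that $S_{B_t,t}\ge m_t$. If ad $i$ wins round $t$, then \eqref{eq:rev} and \eqref{eq:good} give
\begin{equation}\label{eq:round}
m_t-r_t\ \le\ \frac{m_t}{\tilde\rho_{i,t}}\,(\tilde\rho_{i,t}-\rho_i)\ \le\ \frac{M}{\rho_i}\sqrt{\frac{5\log T}{N_{i,t}}}.
\end{equation}
Let $T_i$ be the number of rounds that ad $i$ wins. In these rounds $N_{i,t}$ takes the values $1,\dots,T_i$. By Fact~\ref{fact:sum}, Cauchy--Schwarz and $\sum_iT_i=T$,
\[
\sum_{t=1}^T(m_t-r_t)\ \le\ M\sqrt{20\log T}\,\sum_{i=1}^n\frac{\sqrt{T_i}}{\rho_i}\ \le\ M\sqrt{20HT\log T}.
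\]
Outside $\cE$ the left side is at most $MT$. By Lemma~\ref{lem:good}, this adds at most $2nM$ to its expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
On $\cE$ each score is at least the corresponding eCPM. Hence Lemma~\ref{lem:floor} applies with $m_t=\smax_i\rho_iv_{i,t}$, and $R_T\le MW_T$. For the second inequality, note that $\sqrt H$ and $n$ are both at most $\sum_i1/\rho_i$, and that by Cauchy--Schwarz
\[
\sqrt{20T\log T}+2\le\sqrt{24\,(T\log T+1)}\le\sqrt{24T\log(2nT)}.\qedhere
\]
\end{proof}

\paragraph{Remark.}
If all values are at most $1$, then the winner $i$ satisfies $m_t\le S_{i,t}\le\tilde\rho_{i,t}$. The factor $M/\rho_i$ in \eqref{eq:round} can then be replaced by $1$, and the same proof gives $R_T\le\sqrt{20nT\log T}+2n$. So the dependence on inverse CTRs, which \citet{ZL24} removed with another algorithm, can be removed for UCB as well.

\subsection{Fixed Valuation}

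Write $\mu_i=\rho_iv_i$, number the ads so that $\mu_1\ge\mu_2\ge\dots\ge\mu_n$, and assume that $\zeta=\mu_1-\mu_2>0$. Define
\[
\gamma_T=\Big(1+\frac{5\mu_1}{v_2\sqrt{\log T}}\Big)^{-1}.
\]
This number lies in $(0,1)$ and tends to $1$ as $T\to\infty$. The next statement implies Theorem~10 of \citet{FLZ23}, which asserts that $R_T\le-0.05\,\zeta T+O(\log(nT))$.

\begin{theorem}\label{thm:fixed}
For fixed values with gap $\zeta>0$, and for every $T\ge2$, Algorithm~\ref{alg:ucb} satisfies
\[
R_T\ \le\ -\gamma_T\,\zeta T+\mu_1W_T .
\]
In particular, $R_T\le-c\,\zeta T+O(1)$ for every constant $c<1$.
\end{theorem}

To prove it, we only have to raise the floor.

\begin{lemma}[The second-best ad keeps a high score]\label{lem:score}
On $\cE$, we have $S_{2,t}\ge\mu_2+\gamma_T\zeta$ in every round $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:ucb}, the product
\[
N_{2,t}\,S_{2,t}=v_2\Big(C_{2,t}+\sqrt{\tfrac32N_{2,t}\log T}\Big)
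\]
is nondecreasing in $t$. Fix $t$, and put $k=N_{2,t}$ and $S=S_{2,t}$. If $k\ge2$, let $\tau$ be the last round before $t$ that ad~2 won. Then $N_{2,\tau}=k-1$ and $S_{2,\tau}\ge S_{1,\tau}\ge\mu_1$, so $kS\ge(k-1)\mu_1$. This also holds, trivially, when $k=1$. Rearranging it gives the first inequality below, and the lower bound in \eqref{eq:good} gives the second:
\[
k\,(\mu_1-S)\le\mu_1,
\qquad\qquad
k\,(S-\mu_2)\ge\frac{v_2}{5}\sqrt{k\log T}\ge\frac{v_2}{5}\sqrt{\log T}>0 .
\]
Dividing one by the other cancels $k$:
\[
\frac{\zeta}{S-\mu_2}=1+\frac{\mu_1-S}{S-\mu_2}\le1+\frac{5\mu_1}{v_2\sqrt{\log T}}=\frac1{\gamma_T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $m=\mu_2+\gamma_T\zeta\le\mu_1$. On $\cE$, in every round, $S_{1,t}\ge\mu_1\ge m$, and $S_{2,t}\ge m$ by Lemma~\ref{lem:score}. Lemma~\ref{lem:floor} with $m_t=m$ and $M=\mu_1$ now gives
\[
R_T=\mu_2T-\Rev_T\le(\mu_2-m)T+\mu_1W_T=-\gamma_T\zeta T+\mu_1W_T .
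\]
For $c<1$, it follows that $R_T+c\zeta T\le(c-\gamma_T)\zeta T+\mu_1W_T$. The right side tends to $-\infty$, because $\gamma_T\to1$ and $W_T=o(T)$. It is therefore bounded above uniformly in $T$.
\end{proof}

\paragraph{Remark.}
The constants for $c=0.05$ are easy to make explicit. Let $T_0=\exp\big(\mu_1^2/(4v_2^2)\big)$. For $T\ge T_0$ we have $\gamma_T\ge1/11>0.09$, and the AM--GM inequality gives $\mu_1\sqrt{20HT\log T}\le0.04\,\zeta T+125\mu_1^2H(\log T)/\zeta$. For $T<T_0$ we have $R_T+0.05\,\zeta T\le\mu_1T_0$, since revenue is nonnegative. Hence, for all $T\ge2$,
\begin{equation}\label{eq:explicit}
R_T\ \le\ -0.05\,\zeta T+\frac{125\mu_1^2H}{\zeta}\log T+\mu_1(2n+T_0).
\end{equation}
If $\zeta\le v_2$, then $\mu_1\le2v_2$ and $T_0\le e$, so all constants are polynomial in the parameters and $1/\zeta$. (The proof sketch in \citet{FLZ23} likewise caps the ratio $\zeta/v_2$ at $1$.) The next section shows that an exponential constant cannot be avoided when this ratio is large.

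\section{Lower Bound Results}

This section is not needed for the theorems above. It shows that the leading term of Theorem~\ref{thm:fixed} is exact, and that the exponential term in \eqref{eq:explicit} reflects the behavior of the mechanism.

\begin{proposition}\label{prop:lb}
For fixed values, Algorithm~\ref{alg:ucb} satisfies $R_T\ge-\zeta T$. Consequently $R_T=-(1-o(1))\,\zeta T$.
\end{proposition}

\begin{proof}
Since $S_{B_t,t}\le S_{A_t,t}$, equation \eqref{eq:rev} gives $r_t\le\mu_{A_t}\le\mu_1$. Thus $\Rev_T\le\mu_1T$, which is the first claim. The second follows from Theorem~\ref{thm:fixed}.
\end{proof}

\begin{proposition}
Let $n=2$, $\rho_1=\rho_2=1/2$, $v_1=2\zeta+1$ and $v_2=1$, where $\zeta\ge200$. If Algorithm~\ref{alg:ucb} satisfies $R_T\le-0.05\,\zeta T+K\log(nT)$ for all $T\ge2$, then $K\ge\exp(\Omega(\zeta^2))$.
\end{proposition}

\begin{proof}
Take $T=\lfloor\exp(\zeta^2/1000)\rfloor$. There are only two ads, so on $\cE$,
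\[
r_t\le S_{B_t,t}\le S_{2,t}\le1+\sqrt{\tfrac32\log T}\le1+0.04\,\zeta .
\]
Since $r_t\le\mu_1$ always, the event $\cE^c$ contributes at most $4\mu_1=4\zeta+2$ to $\Rev_T$. The benchmark is $T/2$, so $R_T+0.05\,\zeta T\ge(0.01\,\zeta-\tfrac12)T-4\zeta-2\ge T$. Hence $K\ge T/\log(2T)$.
\end{proof}

\section{Conclusions and Future Work}

Both guarantees for the UCB auction follow from a floor under its two highest scores. For arbitrary values the floor is the second largest eCPM. For fixed values it approaches the largest eCPM, so the seller asymptotically collects the entire surplus.

Lemma~\ref{lem:floor} allows any sequence of values, and only Lemma~\ref{lem:score} uses that they are fixed. It would be interesting to know how much of the gain survives when values drift slowly, or when several slots are sold in each round.

\appendix

\section{Standard Facts}

\begin{fact}[\citealp{H63}]\label{fact:hoeffding}
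If $\bar Y$ is the average of $k$ independent random variables with values in $[0,1]$, then $\Pr\big[|\bar Y-\E\bar Y|>x\big]\le2e^{-2kx^2}$ for every $x>0$.
\end{fact}

\begin{fact}\label{fact:sum}
For every integer $K\ge0$, we have $\sum_{k=1}^K k^{-1/2}\le2\sqrt K$.
\end{fact}

\begin{proof}
Sum the inequalities $k^{-1/2}\le 2/(\sqrt k+\sqrt{k-1})=2(\sqrt k-\sqrt{k-1})$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:ucb}}\label{app:ic}

\begin{proof}[Proof of Proposition~\ref{prop:ic}]
The estimates \eqref{eq:ucb} are positive and do not depend on the current bids. Hence the threshold $\theta=\max_{j\ne i}S_{j,t}/\tilde\rho_{i,t}$ does not depend on $b_{i,t}$. Ad $i$ wins if it bids above $\theta$ and loses if it bids below $\theta$. Winning yields expected utility $\rho_i(v_{i,t}-\theta)$, and losing yields $0$. Bidding $v_{i,t}$ secures the larger of these two numbers.
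\end{proof}

\end{document}
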